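# A Short Proof of Common Descent for DQN-Fed, and a Correction to Its Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

DQN-Fed is a second-order federated learning (FL) method proposed by Hamidi and Ye (2025). Two theorems support its claim to be both fair and fast. The *descent theorem* says that one server update changes every local loss at a rate proportional to that of the client's own Newton step. The *rate theorem* says that the iterates approach the global minimizer at a linear-quadratic rate. We prove the descent theorem at full strength by taking a single inner product. The rate theorem cannot be given a simpler proof, because it is false. For three quadratic clients with identity Hessians, DQN-Fed stays away from the minimizer under every choice of learning rates, and it cycles under the prescribed one. In place of that theorem, we prove an error bound for DQN-Fed whose leading constant is sharp. We also give a corrected linear-quadratic rate for the centralized iteration that the published proof analyzes.

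## 1 Introduction

In FL, a server trains one model from updates supplied by many clients (McMahan et al., 2017). An update that improves the average loss may still harm an individual client. This has motivated methods that look for a descent direction common to all clients.

DQN-Fed (Hamidi and Ye, 2025) adds curvature information to this approach. Each client reports its gradient and one scalar, the first-order decrease predicted for its own quasi-Newton step. The server combines the reports through a rescaled Gram–Schmidt process. Theorem 4.1 of that paper, the descent theorem, identifies the resulting directional derivatives. Theorem 4.6, the rate theorem, is its headline convergence result.

We set out to simplify the proofs of both. This is possible for the first, while the second has to be changed. Our contributions are the following.

- We prove the descent theorem without a Lagrangian or a computation of optimal weights (Theorem 1).
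- We disprove the rate theorem (Theorem 2). We also show that, under a mild condition, DQN-Fed with its prescribed learning rate can converge only to a point that is stationary for every client (Proposition 3).
- We prove an error bound for DQN-Fed under the original assumptions on the global loss (Theorem 4). It takes a linear-quadratic form when the clients share a minimizer (Corollary 5).
- We give a self-contained proof of a corrected rate for the centralized quasi-Newton iteration (Theorem 6 and Corollary 7). Examples show why the published bound needs correction even there.

We make no claim about Theorems 4.2–4.5 of Hamidi and Ye (2025).

## 2 Related Works

• **Common descent directions.** Désidéri (2012a) uses the minimum-norm point of the convex hull of the gradients as a common descent direction. The specially normalized Gram–Schmidt process goes back to his MGDA-II and its variants (Désidéri, 2012b; 2014). AdaFed (Hamidi and Yang, 2024) applies it to FL, with a proof that DQN-Fed follows closely. The cancellation behind Theorem 1 is already present in these works; our contribution is a shorter route to it. ConFIG (Liu et al., 2024) and CRAFT (Wang et al., 2026) prescribe inner products with the gradients directly, through linear equations such as (4) below.

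• **Polyak steps.** For one quadratic client with an exact Hessian, DQN-Fed is gradient descent with twice the Polyak step size. That method is studied by Barré et al. (2020), and Goujaud et al. (2024) describe it as an orthogonal projection of the error. He et al. (2025) give two-dimensional worst-case quadratics for Polyak steps. Theorem 4 and Example 1 carry these ideas over to several clients.

• **Inexact Newton methods.** The constants in the rate theorem come from Polyak and Tremba (2020). Measuring an approximate Newton step by its relative residual is due to Dembo et al. (1982), and global versions are due to Eisenstat and Walker (1994). Jakovetić et al. (2023) combine inexact directions with the Polyak–Tremba step size. Theorem 6(b) is essentially their estimate. We claim no novelty for the method of Theorem 6, and include it to show what the published argument can support.

## 3 Notation and Preliminaries

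### 3.1 Notation

Norms are Euclidean for vectors and spectral for matrices. There are $K$ clients with losses $f_k:\mathbb R^n\to\mathbb R$, and the global loss is $f=\frac1K\sum_k f_k$. When $f$ is strongly convex, $\theta^{\rm opt}$ is its minimizer and $e_t=\theta_t-\theta^{\rm opt}$. Within one round we drop the index $t$ and mark the next iterate by a superscript $+$.

A matrix $W$ is a *$\delta$-approximation* of $H^{-1}$ if $\|W-H^{-1}\|\le\delta\|H^{-1}\|$. For smoothness and strong convexity constants $L$ and $\lambda$, we put

$$q=\frac{L\delta}{\lambda},\qquad \rho=\frac{L-\lambda}{L+\lambda}.$$

### 3.2 Preliminaries and Definitions

#### 3.2.1 The DQN-Fed update

We consider full participation, exact gradients and one local epoch. Client $k$ sends $g_k=\nabla f_k(\theta)$ and $d_k=g_k^\top W_kg_k$, where $W_k$ is its inverse Hessian or an approximation to it. For $k=1,\dots,K$, the server defines $\tilde g_k$ by

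$$\beta_k\tilde g_k=g_k-\sum_{i<k}a_{ki}\tilde g_i,\qquad a_{ki}=\frac{g_k\cdot\tilde g_i}{\|\tilde g_i\|^2},\qquad \beta_k=d_k-\sum_{i<k}a_{ki}. \tag{1}$$

The round is *well defined* if the $g_k$ are linearly independent and every $\beta_k\neq0$. The original paper assumes the first condition explicitly, and the second by dividing by $\beta_k$. Since (1) is Gram–Schmidt up to scaling, the $\tilde g_k$ form an orthogonal basis of the span of the $g_k$.

Let $\mathfrak d$ be the minimum-norm point of the convex hull of the $\tilde g_k$. The update is $\theta^+=\theta-\eta\mathfrak d$, and the *prescribed* learning rate is

$$\eta^*=\sum_k\|\tilde g_k\|^{-2}.$$

#### 3.2.2 The published rate

The rate theorem assumes that $f$ is twice continuously differentiable, $L$-smooth and $\lambda$-strongly convex, and that $\delta$-approximations of the inverse Hessian are used. It asserts

$$\|e_t\|\le q^t\|e_0\|+(1+q+\dots+q^{t-1})A_t, \tag{2}$$

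where

$$A_t=\begin{cases}\dfrac\lambda L\Big(t_0-t+\dfrac{2\gamma}{1-\gamma}\Big),&t\le t_0,\\[3mm] \dfrac{2\lambda}{L}\,\dfrac{\gamma^{2^{t-t_0}}}{1-\gamma^{2^{t-t_0}}},&t>t_0,\end{cases}\qquad \gamma=\frac{LD}{2\lambda^2}-\frac{t_0}4 .$$

As printed, $D=\|\mathfrak d_0\|$ and $t_0=\max\{0,\lceil 2L/(\lambda^2D)\rceil-2\}$. The corresponding constants of Polyak and Tremba (2020) are

$$D=\|\nabla f(\theta_0)\|,\qquad t_0=\max\{0,\lceil 2LD/\lambda^2\rceil-2\}, \tag{3}$$

and these always give $\gamma\in[0,\frac12]$. Our counterexample applies to both versions.

## 4 Motivation and Methodology

Section 4.1 introduces the vector on which the analysis rests. Section 4.2 uses it to prove the descent theorem, and Section 4.3 turns to convergence.

### 4.1 Motivation

The published proof finds the convex weights of $\mathfrak d$ with a Lagrange multiplier and checks that they are nonnegative. It then expands $g_k\cdot\mathfrak d$ as a product of two sums and substitutes the weights.

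These steps can be avoided. The scalar $\beta_k$ is chosen so that the coordinates of $g_k$ in the basis $(\tilde g_i)$ add up to $d_k$. In an orthogonal basis, adding up coordinates is the same as taking the inner product with

$$s=\sum_i\frac{\tilde g_i}{\|\tilde g_i\|^2}.$$

### 4.2 Methodology

**Theorem 1 (Descent theorem).** In every well-defined round, $\eta^*\mathfrak d=s$ and

$$g_k\cdot s=d_k\qquad(k=1,\dots,K). \tag{4}$$

Thus $g_k\cdot\mathfrak d=d_k/\eta^*$. The rate of change for client $k$ is proportional to $d_k$, and $-\mathfrak d$ is a common descent direction when all $d_k>0$.

*Proof.* By orthogonality, $\tilde g_i\cdot s=1$ for every $i$. The inner product of (1) with $s$ therefore reads $\beta_k=g_k\cdot s-\sum_{i<k}a_{ki}$, which is (4).

The convex hull of the $\tilde g_i$ lies in the hyperplane $\{v:v\cdot s=1\}$. The shortest vector of this hyperplane is $s/\|s\|^2=s/\eta^*$. It is a convex combination of the $\tilde g_i$, so it equals $\mathfrak d$. ∎

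The proof allows arbitrary real numbers $d_k$. It therefore covers exact Hessians, BFGS approximations and the targets used by AdaFed.

> The prescribed DQN-Fed update is $\theta^+=\theta-s$, where $s$ is the unique vector in the span of the gradients that solves (4).

Let $s^{(k-1)}$ be the corresponding vector for the first $k-1$ clients, with $s^{(0)}=0$. The definition of $\beta_k$ becomes

$$\beta_k=d_k-g_k\cdot s^{(k-1)}. \tag{5}$$

We use this formula to check that our examples are well defined.

### 4.3 Convergence results

The results fall into two groups. **Set 1** concerns DQN-Fed. **Set 2** concerns the centralized iteration that appears in the published proof of (2).

#### Set 1: DQN-Fed

**Theorem 2 (The rate theorem is false).** There is an instance with $K=n=3$, $L=\lambda=1$ and $\delta=0$ that has the following properties.

1. The right side of (2) tends to zero.
2. For every choice of learning rates, every iterate satisfies $\|e_t\|\ge\frac16$.
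3. With the prescribed learning rate, all rounds are well defined and the iterates alternate between two points.

*Proof.* Take $f_k(\theta)=\frac12\|\theta-c_k\|^2$ and $W_k=I$, with

$$c_1=(\tfrac12,0,0),\qquad c_2=(0,\tfrac12,0),\qquad c_3=(-\tfrac12,0,0).$$

Every local Hessian and the global Hessian equal $I$, and $\theta^{\rm opt}=(0,\frac16,0)$.

At a point $\theta=(0,0,z)$ with $z\ne0$, the gradients $g_k=\theta-c_k$ are linearly independent. Every $d_k$ equals $d:=z^2+\frac14$. We have

$$s^{(1)}=g_1,\qquad s^{(2)}=\frac{d\,(g_1+g_2)}{d+z^2}.$$

By (5), $\beta_1=d$, $\beta_2=\frac14$ and $\beta_3=2d/(8z^2+1)$, so the round is well defined. The solution of (4) is $s=(0,0,d/z)$.

Start from $\theta_0=(0,0,\frac12)$. Whatever the learning rates, the iterates remain on the $z$-axis, whose distance from $\theta^{\rm opt}$ is $\frac16$. If an iterate reaches $z=0$, the gradients become dependent and the method halts there. With the prescribed rate, $z^+=z-d/z=-1/(4z)$, so $z$ alternates between $\frac12$ and $-\frac12$.

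Finally, $\|\mathfrak d_0\|=1$, so the printed constants are $t_0=0$ and $\gamma=\frac12$. For $t\ge1$, the right side of (2) is $2/(2^{2^t}-1)$. This tends to zero, and already at $t=2$ it equals $\frac2{15}<\frac16$. ∎

The right side of (2) also tends to zero if one uses the constants (3), or declares any $\delta\in(0,1)$. Moreover, BFGS initialized at $I$ stays at $I$ on this instance. The example thus also refutes the round complexities in Corollaries 4.7 and 4.8 of Hamidi and Ye (2025).

The next result shows that the obstruction is not special to this instance.

**Proposition 3.** Let the $f_k$ be continuously differentiable, and suppose $W_k\succeq cI$ in all rounds for some $c>0$. If the iterates with the prescribed learning rate converge to $\bar\theta$, then $\nabla f_k(\bar\theta)=0$ for every $k$.

*Proof.* By (4), $c\|g_k\|^2\le d_k=g_k\cdot s\le\|g_k\|\|s\|$. Hence $\|g_k\|\le\|s\|/c$, and convergence forces $s\to0$. ∎

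A valid bound must therefore account for disagreement among the clients. Let

$$r_k=\|\theta-W_kg_k-\theta^{\rm opt}\|$$

be the error after client $k$'s own quasi-Newton step. Let $\sigma>0$ be the smallest singular value of the $n\times K$ matrix with columns $g_k/\|g_k\|$.

**Theorem 4 (Error bound for DQN-Fed).** Let $f$ be twice continuously differentiable, $L$-smooth and $\lambda$-strongly convex. Every well-defined round with the prescribed learning rate satisfies

$$\|e^+\|^2\le\rho^2\|e\|^2+\sigma^{-2}\sum_k r_k^2 .$$

If $K=n$, the first term can be omitted.

**Corollary 5 (Shared minimizer).** Suppose also that each $f_k$ is $L$-smooth and $\lambda$-strongly convex, has an $M$-Lipschitz Hessian, and is minimized at $\theta^{\rm opt}$. Let each $W_k$ be a $\delta$-approximation of $\nabla^2f_k(\theta)^{-1}$. Then

$$\|e^+\|\le\rho\|e\|+\frac{\sqrt K}{\sigma}\Big(q\|e\|+\frac M{2\lambda}\|e\|^2\Big).$$

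Both statements are proved in Appendix A. Example 1 shows that the constant $\rho$ in Theorem 4 is attained for every $K$.

#### Set 2: The centralized iteration

Appendix D of Hamidi and Ye (2025) replaces the server update by an iteration of the form

$$\theta_{t+1}=\theta_t-\eta_tW_t\nabla f(\theta_t),\qquad 0\le\eta_t\le1, \tag{6}$$

where $W_t$ is a $\delta$-approximation of $\nabla^2f(\theta_t)^{-1}$. This is a different algorithm from DQN-Fed.

The argument has two further gaps. It applies the Polyak–Tremba bound, which requires a Lipschitz Hessian and describes their own iterates, to a Newton step taken from another sequence. It also unrolls a recursion as though $A_t$ did not depend on $t$. The following statements do hold for (6).

**Theorem 6 (Corrected rate).** Let $f$ be twice continuously differentiable, $L$-smooth and $\lambda$-strongly convex, and let $q<1$.

**(a)** If $\eta_t$ minimizes $\|\nabla f(\theta_{t+1})\|$ over $[0,1]$, then $\limsup_t\|e_t\|^{1/t}\le q$.

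**(b)** Suppose that $\nabla^2f$ is $M$-Lipschitz with $M>0$, and set

$$y_t=\frac{M(1+\delta)^2}{(1-q)\lambda^2}\|\nabla f(\theta_t)\|,\qquad \eta_t=\frac1{\max\{1,y_t\}}.$$

Then $\|e_t\|\le\lambda y_t/M$, and

$$y_{t+1}\le qy_t+(1-q)\varphi(y_t),\qquad \varphi(y)=\begin{cases}y^2/2,&y\le1,\\ y-\frac12,&y\ge1.\end{cases} \tag{7}$$

**Corollary 7.** In the setting of Theorem 6(b), the following hold.

**(i)** If $\delta=0$ and $M=L$, then (2) holds with the constants (3).

**(ii)** Let $R=\lambda/(M\epsilon)\ge2$. Then $\|e_t\|\le\epsilon$ whenever

$$t\ge\Big\lceil\frac{8y_0}{3(1-q)}\Big\rceil+\lceil\log_2\log_2R\rceil+\Big\lceil\frac{2\log R}{\log(1/q)}\Big\rceil ,$$

where the last term is zero if $q=0$.

The proofs are in Appendices B and C. Both of the originally claimed complexities appear in (ii), but as a sum.

## 5 Examples

### 5.1 Sharpness of Theorem 4

**Example 1.** Fix $\kappa>1$, and let $Q=\operatorname{diag}(1,\kappa)$ and $h(x)=\frac12x^\top Qx$. For $\theta=(x_1,\dots,x_K)\in(\mathbb R^2)^K$, put

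$$f_k(\theta)=h(x_k)+\sum_jh(x_j),$$

and use exact inverse Hessians. Then $\theta^{\rm opt}=0$, every $r_k=0$, and the global loss has $L/\lambda=\kappa$.

At $\theta=(x,\dots,x)\neq0$, the gradient $g_k$ has $2Qx$ in block $k$ and $Qx$ in the other blocks. These $K$ vectors form a basis of the space of vectors whose blocks are multiples of $Qx$.

All the $d_k=g_k\cdot\theta$ have a common value $d>0$. The product $g_j\cdot g_k$ is $(K+3)\|Qx\|^2$ if $j=k$, and $(K+2)\|Qx\|^2$ otherwise. Hence $s^{(k-1)}$ is a multiple of $g_1+\dots+g_{k-1}$, and (5) gives

$$\beta_k=\frac{d}{(k-1)(K+2)+1}\ne0.$$

Since $d_k=g_k\cdot\theta$, equation (4) says that $s$ is the orthogonal projection of $\theta$ onto the span of the gradients. Each block is therefore updated by

$$x^+=x-\frac{x\cdot Qx}{\|Qx\|^2}\,Qx .$$

This map sends $\alpha(\sqrt\kappa,\pm1)$ to $\rho\alpha(\sqrt\kappa,\mp1)$. Starting from such a point gives $\|e_t\|=\rho^t\|e_0\|$ for all $t$. Even with exact Hessians and a shared minimizer, DQN-Fed can thus be as slow as gradient descent with the best constant step size.

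### 5.2 Failure of (2) for the centralized iteration

Both examples use the constants (3), with $\lambda=1$ and $L=2$, and allow any $\eta_t\in[0,1]$. The parameter $\tau>0$ is small. In both, $D\le2\tau$, so that $t_0=0$ and $\gamma\le2\tau$.

**Example 2 (The Hessian is not Lipschitz).** Let $n=1$ and $\delta=0$. Define $f$ by $f'(0)=0$ and

$$f''(x)=1+\min\{1,\sqrt{\max\{x,0\}}\}.$$

From $\theta_0=\tau$ we obtain

$$\theta_1\ge\tau-\frac{f'(\tau)}{f''(\tau)}=\frac{\tau^{3/2}}{3(1+\sqrt\tau)}.$$

The right side of (2) at $t=1$ is $O(\tau^2)$, so (2) fails for small $\tau$.

**Example 3 (The Hessian is Lipschitz, but $\delta>0$).** Fix $q\in(0,\frac14)$, so that $\delta=q/2$. Let $f(x,z)=h(x)+z^2/2$, where $h'(0)=0$ and

$$h''(x)=2-\tau+\min\{\tau,\max\{x,0\}\}.$$

The Hessian is $1$-Lipschitz and its inverse has norm $1$. Thus $W_t=\nabla^2f(\theta_t)^{-1}-\delta I$ is a positive definite $\delta$-approximation.

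Start at $(\tau,0)$. The second coordinate stays zero, and for $x\in[0,\tau]$,

$$x\ge x^+\ge x-\frac{h'(x)}{h''(x)}+\delta h'(x)\ge\frac{x^2}4+q\Big(1-\frac\tau2\Big)x .$$

Applying this twice gives

$$\|e_2\|\ge q^2\tau+q\big(\tfrac14-q\big)\tau^2-O(\tau^3).$$

The right side of (2) at $t=2$ is $q^2\tau+O(\tau^4)$, so (2) again fails for small $\tau$.

## 6 Conclusion

The DQN-Fed step solves one linear equation per client, and a single inner product proves this. The descent theorem follows at full strength. The same description shows that the published rate theorem is false, and it yields a valid error bound with a sharp leading constant. A linear-quadratic rate does hold for a damped centralized quasi-Newton iteration with a Lipschitz Hessian, but it does not transfer to DQN-Fed.

## Appendix A. Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Let $P$ be the orthogonal projector onto the span of the $g_k$. Since $s$ lies in this span,

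$$\|e^+\|^2=\|(I-P)e\|^2+\|Pe-s\|^2 .$$

The first term vanishes if $K=n$. In general, the span contains $\nabla f(\theta)=\bar He$, where

$$\bar H=\int_0^1\nabla^2f(\theta^{\rm opt}+ue)\,du$$

has spectrum in $[\lambda,L]$. Therefore

$$\|(I-P)e\|\le\Big\|e-\frac2{L+\lambda}\bar He\Big\|\le\rho\|e\| .$$

For the second term, (4) gives $g_k\cdot(Pe-s)=g_k\cdot(e-W_kg_k)$, which is at most $\|g_k\|r_k$ in absolute value. Because $Pe-s$ lies in the span of the gradients,

$$\sigma^2\|Pe-s\|^2\le\sum_k\Big(\frac{g_k\cdot(Pe-s)}{\|g_k\|}\Big)^2\le\sum_kr_k^2 .\qquad∎$$

*Proof of Corollary 5.* Write $H_k=\nabla^2f_k(\theta)$. Since $\nabla f_k(\theta^{\rm opt})=0$, we have $\|g_k\|\le L\|e\|$ and $\|H_ke-g_k\|\le\frac M2\|e\|^2$. Hence

$$r_k\le\|H_k^{-1}(H_ke-g_k)\|+\|(H_k^{-1}-W_k)g_k\|\le\frac M{2\lambda}\|e\|^2+q\|e\| .$$

Substitute this into Theorem 4 and use $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. ∎

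## Appendix B. Proof of Theorem 6

Write $g=\nabla f(\theta_t)$, $G_t=\|g\|$, $H=\nabla^2f(\theta_t)$, $p=W_tg$ and $b=(1+\delta)/\lambda$. The assumptions give

$$\|e_t\|\le G_t/\lambda,\qquad \|p\|\le bG_t,\qquad \|g-Hp\|=\|H(H^{-1}-W_t)g\|\le qG_t .$$

For $\eta\in[0,1]$, we have the identity

$$\nabla f(\theta_t-\eta p)=(1-\eta)g+\eta(g-Hp)+\eta\int_0^1\big(H-\nabla^2f(\theta_t-u\eta p)\big)p\,du. \tag{8}$$

**(a)** Since $\eta=0$ is allowed, $G_t$ is nonincreasing. All segments in (8) therefore lie in the closed ball of radius $(1/\lambda+b)G_0$ around $\theta^{\rm opt}$. Let $\omega$ be the modulus of continuity of $\nabla^2f$ on this ball. By (8) and the choice of $\eta_t$, for every $\eta\in[0,1]$,

$$G_{t+1}\le\big[1-(1-q)\eta+b\eta\,\omega(b\eta G_t)\big]G_t .$$

Choose a fixed $\eta>0$ with $b\,\omega(b\eta G_0)\le(1-q)/2$. This shows that $G_t\to0$. Taking $\eta=1$ then gives $G_{t+1}\le(q+o(1))G_t$, and (a) follows.

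**(b)** Here $y_t=Mb^2G_t/(1-q)$, so $\|e_t\|\le G_t/\lambda\le\lambda y_t/M$. The last term of (8) has norm at most $M\eta^2b^2G_t^2/2$. Taking norms in (8) and multiplying by $Mb^2/(1-q)$ gives

$$y_{t+1}\le qy_t+(1-q)\Big[(1-\eta_t)y_t+\tfrac12\eta_t^2y_t^2\Big].$$

For the stated $\eta_t$, the bracket equals $\varphi(y_t)$. ∎

## Appendix C. Proof of Corollary 7

**(i)** In this case $y_0=LD/\lambda^2$, and (7) reads $y_{t+1}\le\varphi(y_t)$ with $\varphi$ increasing. By (3), $y_0-t/2>1$ for $0\le t<t_0$, and $y_0-t_0/2=2\gamma\le1$. Induction gives

$$y_t\le2\gamma+\frac{t_0-t}2\quad(t\le t_0),\qquad y_t\le2\gamma^{2^{t-t_0}}\quad(t\ge t_0).$$

Hence $\|e_t\|\le\lambda y_t/L\le A_t$. This is (2) for $t\ge1$, and the case $t=0$ is trivial.

**(ii)** By (7), $y_t$ is nonincreasing, and it drops by at least $\frac38(1-q)$ in each round in which $y_t\ge\frac12$. Thus $y_t\le\frac12$ after $\lceil8y_0/(3(1-q))\rceil$ rounds.

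From then on, put $m=\max\{\sqrt q,y_t\}\le1$. The expression $q+(1-q)y/2$ is increasing in both variables on $[0,1]^2$. Therefore

$$y_{t+1}\le\Big(m^2+\frac{(1-m^2)m}2\Big)y_t=m\Big(1-\frac{(1-m)^2}2\Big)y_t\le my_t .$$

If $y_t$ reaches zero, we are done. Otherwise, each round either at least doubles $\log_2(1/y_t)\ge1$, or increases it by at least $\frac12\log_2(1/q)$. When $q=0$, every round is of the first kind.

Either $\lceil\log_2\log_2R\rceil$ rounds of the first kind or $\lceil2\log R/\log(1/q)\rceil$ rounds of the second kind suffice to give $y_t\le1/R$. One of these counts is reached within the stated number of rounds, and then $\|e_t\|\le\lambda/(MR)=\epsilon$. ∎
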